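# A short induction for the greedy bound in submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z$ be a nondecreasing submodular function on the subsets of a finite set, with $z(\emptyset)=0$. Fisher, Nemhauser and Wolsey proved that, over the intersection of $P$ matroids, the greedy heuristic attains at least $1/(P+1)$ of the maximum of $z$, and that this constant cannot be raised. We give a short, self-contained proof. Subtracting a multiple of the cardinality function from $z$ changes no greedy choice, and a suitable multiple makes one greedy step worthless. The run can then be cut at that step, and induction applies. No element of an optimal solution has to be ordered, exchanged or charged to a greedy step. The same induction proves the bound on $P$-systems for every real $P\ge 1$.

*Key words:* Greedy Algorithm, Submodular Set Functions, Matroids, Independence Systems, Local Ratio

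## 1. Introduction

A real-valued function $z$ on the subsets of a finite set $N$ is *submodular* if

$$z(X)+z(Y)\ge z(X\cup Y)+z(X\cap Y)$$

for all $X,Y\subseteq N$. It is *nondecreasing* if $z(X)\le z(Y)$ whenever $X\subseteq Y$. An *independence system* $(N,\mathcal F)$ is given by a nonempty family $\mathcal F$ of subsets of $N$, called independent, that is closed under taking subsets. It is a *matroid* if, within each $Y\subseteq N$, all maximal independent subsets have the same size. Our subject is the problem

$$\max\Big\{z(S): S\in\mathcal F=\bigcap_{p=1}^{P}\mathcal F_p\Big\},\tag{1.1}$$

where $z$ is submodular and nondecreasing and each $(N,\mathcal F_p)$ is a matroid. For $z(\emptyset)=0$, the main theorem of Fisher, Nemhauser and Wolsey [6, Theorem 2.1] is the tight bound

$$\frac{\text{greedy value}}{\text{optimal value}}\ge\frac1{P+1}.$$

The earlier proofs known to us account for the elements of an optimal set against the successive greedy gains. They do so in three ways.

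In [6], which follows Jenkyns [8], the optimal elements are classified by the iteration in which the heuristic considers them. The partial sums of the class sizes are bounded using matroid spans. A lemma on monotone sequences, proved by linear programming duality, then turns these counts into a bound on values. Summation by parts or integration over thresholds can replace the duality, but the comparison of individual marginal values with the sequence of gains remains.

Călinescu, Chekuri, Pál and Vondrák [3] construct a partition of the optimal set into groups of at most $P$ elements, one group for each greedy step. Every element is still available at the step to which it is assigned. They bound the marginal value of each group and sum over the steps.

The exchange argument, used by Mestre [10] for linear objectives and by Feldman, Harshaw and Karbasi [4, 5] for submodular ones, maintains a remnant of the optimal set alongside the greedy set. An exchange lemma shows that each step displaces at most $P$ elements, and the resulting losses are summed. That lemma holds for matroid intersections, but not for all the $P$-systems to which [6] extends the theorem in a footnote.

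Section 2 gives a proof without this accounting. When $z$ is the cardinality function, the required inequality is an elementary count. We subtract a multiple of that case from the general one until some greedy gain is zero. The proof then has to examine only that step, where no available element adds value. Section 3 shows that the same induction covers $P$-systems and yields the constant $1/P$ for nonnegative linear objectives.

The bounds are known, and so are several of the ingredients. The count, Proposition 2.1, is due to Jenkyns [8] and Korte and Hausmann [9]. The tight example is from [6]. Subtracting a simple objective until something vanishes is the local ratio idea of Bar-Yehuda and Even [2], surveyed in [1]. Gupta, Roth, Schoenebeck and Talwar [7] observed that greedy analyses bound the value of the *union* of the greedy and optimal sets even without monotonicity, and our induction hypothesis has this form. Our contribution is the proof of Proposition 2.2, which we have not seen elsewhere.

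We write $X+j$ for $X\cup\{j\}$. Submodularity is needed only through the following consequence: for $A\subseteq X$ and $j\notin X$,

$$z(A+j)\le z(A)\quad\Longrightarrow\quad z(X+j)\le z(X).\tag{1.2}$$

This follows from the defining inequality for the sets $A+j$ and $X$.

## 2. The greedy heuristic

For $S\in\mathcal F$, the set of *candidates* at $S$ is

$$C(S)=\{j\in N-S: S+j\in\mathcal F\}.$$

**The greedy heuristic**

*Initialization.* Start from $S=\emptyset$.

*Iteration.* If $C(S)=\emptyset$, return $S$. Otherwise add to $S$ any $j\in C(S)$ that maximizes $z(S+j)-z(S)$.

We call such an addition a *greedy step*, and the maximum its *gain*. The version in [6] also deletes elements that fail the independence test. This makes no difference, since those elements can never become candidates again.

In this section $\mathcal F$ is the intersection of $P$ matroids. The first proposition is the count, and the second carries it over from cardinalities to values.

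**Proposition 2.1** [8, 9]. *If $S,T\in\mathcal F$ and $T\cap C(S)=\emptyset$, then $|T|\le P|S|$.*

**Proof.** By hypothesis, the $P$ sets $T_p=\{j\in T: j\in S\text{ or }S+j\notin\mathcal F_p\}$ cover $T$. In the $p$th matroid, $T_p$ is an independent subset of $S\cup T_p$, and $S$ is a maximal one. Hence $|T_p|\le|S|$. ∎

**Proposition 2.2.** *Let $z$ be submodular, not necessarily nondecreasing, with $z(\emptyset)=0$. Let $S$ be reached from $\emptyset$ by greedy steps of nonnegative gain. If $T\in\mathcal F$ and $T\cap C(S)=\emptyset$, then*

$$z(S\cup T)\le(P+1)\,z(S).$$

**Proof.** Proposition 2.1 gives

$$|S\cup T|\le(P+1)\,|S|.\tag{2.1}$$

We use induction on $|S|$, for all $z$ and $T$ at once. If $S=\emptyset$, then $T=\emptyset$ by (2.1), and the claim holds.

Otherwise let $\varepsilon\ge0$ be the smallest gain, let $A\subsetneq S$ be the greedy set just before a step with that gain, and put

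$$y(X)=z(X)-\varepsilon|X|.$$

Then $y$ is submodular and $y(\emptyset)=0$. The increment of every candidate has dropped by the same amount $\varepsilon$. So the same steps are greedy for $y$, their gains are still nonnegative, and the gain at $A$ is zero.

Thus no element of $C(A)$ increases $y$ when added to $A$, nor, by (1.2), when added to any superset of $A$. Put $T'=T-C(A)$. Since $S-A\subseteq C(A)$, the set $S\cup T$ arises from $A\cup T'$ by adding elements of $C(A)$. Hence

$$y(S\cup T)\le y(A\cup T')\le(P+1)\,y(A)\le(P+1)\,y(S),$$

where the second inequality is the induction hypothesis for $y$, $A$ and $T'$, and the third holds because the gains are nonnegative. Adding $\varepsilon$ times (2.1) completes the proof. ∎

Write $Z$ for the optimal value and $Z^G$ for the value of the set returned by the heuristic.

**Theorem 2.1** [6]. *For every instance of (1.1) with $Z>z(\emptyset)$, and every way of breaking ties,*

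$$\frac{Z-Z^G}{Z-z(\emptyset)}\le\frac{P}{P+1}.\tag{2.2}$$

*For each positive integer $P$, equality holds for some instance and some choice of ties.*

**Proof.** Let $S$ be the greedy solution and $T$ an optimal one. The gains are nonnegative because $z$ is nondecreasing, and $C(S)=\emptyset$. Proposition 2.2, applied to $z-z(\emptyset)$, therefore gives

$$Z-z(\emptyset)\le z(S\cup T)-z(\emptyset)\le(P+1)\big(Z^G-z(\emptyset)\big),$$

which rearranges to (2.2).

For equality, take $N=\{a,a',b_1,\dots,b_P\}$. Let $\mathcal F_p$ consist of the sets that do not contain both $a$ and $b_p$; this is a partition matroid. The function

$$z(X)=\min\{1,|X\cap\{a,a'\}|\}+|X\cap\{b_1,\dots,b_P\}|$$

is submodular and nondecreasing, as both of its terms are. All singletons have value 1, so the heuristic may begin with $a$. The only remaining candidate is then $a'$, and $Z^G=1$. The independent set $N-\{a\}$ has value $P+1=z(N)$, so $Z=P+1$. ∎

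## 3. $P$-systems and linear objective functions

For real $P\ge1$, an independence system is a *$P$-system* if $|B|\le P|B'|$ whenever $B$ and $B'$ are maximal independent subsets of the same set. We now let $Z$ and $Z^G$ refer to maximization over such a system. Both bounds below are classical [6, 8, 9].

**Theorem 3.1.** *Let $(N,\mathcal F)$ be a $P$-system, with $P\ge1$ real.*

(i) *If $z$ is submodular and nondecreasing and $Z>z(\emptyset)$, then (2.2) holds.*

(ii) *If $z(X)=\sum_{j\in X}c_j$ with all $c_j\ge0$, then $Z\le PZ^G$.*

**Proof.** (i) If $S,T\in\mathcal F$ and $T\cap C(S)=\emptyset$, then $S$ is a maximal independent subset of $S\cup T$, and $T$ is contained in one. Hence $|T|\le P|S|$. This is the conclusion of Proposition 2.1, the only place where the proof of (2.2) used matroids or the integrality of $P$.

(ii) We show that $z(T)\le Pz(S)$ for $S$ and $T$ as in Proposition 2.2 and for every linear $z$, with weights of either sign. The case $S=\emptyset$ is as before. Otherwise define $\varepsilon$, $A$, $y$ and $T'$ as in that proof. Then $y$ is linear and the elements of $C(A)$ have nonpositive $y$-weight, so by induction

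$$y(T)\le y(T')\le P\,y(A)\le P\,y(S).$$

Adding $\varepsilon|T|\le\varepsilon P|S|$ proves the claim. Now take $S$ to be the greedy solution and $T$ an optimal one. ∎

## 4. Conclusions

The greedy bound rests on three facts: the count (2.1), the sign rule (1.2), and the invariance of greedy choices when $\varepsilon|X|$ is subtracted from the objective. The subtraction may destroy monotonicity, which is why Proposition 2.2 asks only for nonnegative gains. With that hypothesis, no partition of the optimal set, exchange lemma or comparison of sequences is needed, nor even the fact that the gains decrease.

The invariance does rely on each step being an exact maximization, as it is in [6]. If a step need only come within a constant factor of the best gain, the subtraction may not preserve that factor. We make no claim about this variant, which is treated by the charging argument of [3].
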